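# Coalescent masses and monotonicity in the population size for unnormalized Feynman–Kac particle models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the $N$-particle estimate of a Feynman–Kac normalizing constant, with bounded potentials, time horizon $n$ and multinomial resampling at every step. Its variance is a weighted sum of masses of coalescent trees. We determine, up to closure, which values these masses can take. They cannot decrease when a coalescence is added after the last one, and every family satisfying these inequalities strictly comes from a finite, time homogeneous, mixing model. It follows that the variance is nonincreasing in $N$ for $N\ge n$ in every model, and that this threshold is optimal. With a long enough horizon, any finite list of positive numbers occurs as the relative variances for $N=1,2,\dots$ For the moment of order $r>0$, $r\neq1$, a model-independent monotonicity threshold exists at every horizon if and only if $r$ is an integer. It then lies between $n$ and $nr(r-1)/2$. We conclude with consequences for multilevel splitting.

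*MSC:* Primary 65C35; 60K35; secondary 65C05; 60E15; 60C05

*Keywords:* Interacting particle systems; Feynman–Kac semigroups; Coalescent trees; Normalizing constants; Moment inequalities; Rare events

## 1. Introduction

Interacting particle systems are a standard tool for estimating the normalizing constant of a Feynman–Kac model, be it a likelihood, a partition function or the probability of a rare event [7]. The estimate is unbiased, and its variance is well understood for stable models. Building on [8], Cérou, Del Moral and Guyader [5] wrote this variance as a finite sum over coalescent trees and bounded the mass of each tree under a mixing condition. Their bound, of order $n/N$, was extended to noncompact spaces in [17] and complemented by a lognormal limit theorem in [2]. Lee and Whiteley [13] showed how to estimate the masses from a single run. An example in [10] shows that the variance can be exponentially large even when the chi-square divergences governing its first order term are bounded.

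These works bound or compute the masses of a given model. We ask the converse question: *which families of numbers are the coalescent masses of some model?* The answer determines what can be said about the variance, as a function of $N$, without looking at the model. We find that one elementary family of inequalities is the only constraint. As a result, adding particles never increases the variance once $N\ge n$, while it can do so at every smaller $N$.

We then turn to the other moments. Those of integer order have coalescent expansions too, and they are monotone beyond a threshold linear in $n$. One might expect the restriction to integers to come from the method. It does not: for any noninteger order, once the horizon is long enough, no threshold is valid for all models.

Monotonicity in $N$ is classical when there is no resampling, because averages of independent copies decrease in the convex order. This fact is used to compare pseudo-marginal algorithms in [1] and variational bounds in [4,15]. It is pointed out in [14] that such monotonicity does not extend to all unbiased estimates. The asymptotic variances of different particle models are compared in [3]. We know of no earlier description of the attainable masses, nor of an earlier model-independent comparison between finite population sizes in the presence of resampling.

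Section 1.1 defines the models and states the theorems, and Section 1.2 discusses their use and their limits. Section 2 recalls the expansion of the integer moments. In Section 3 we prove the inequalities satisfied by the masses, and in Section 4 we construct models with prescribed masses. Section 5 deals with moments of real order, and Section 6 with rare events.

We use the following notation. For a measure $\mu$, a kernel $Q$ and a function $f$, we write $\mu(f)=\int f\,d\mu$, $Q(f)(x)=\int Q(x,dy)f(y)$ and $(\mu Q)(f)=\mu(Q(f))$. In particular $\mu(1)$ is the total mass of $\mu$. Tensor powers are denoted by $\mu^{\otimes q}$ and $Q^{\otimes q}$. We set $(x)_j=x(x-1)\cdots(x-j+1)$ and $0^0=1$. For finite sets of integers, $J\preceq I$ means that $J$ is a nonempty initial segment of $I$, that is, $J=\{i\in I: i\le\max J\}$.

### 1.1. The models and the main results

A *model of horizon $n\geq1$* consists of a measurable space $E$, a probability measure $\eta_0$, Markov transitions $M_1,\dots,M_n$ and potentials $G_0,\dots,G_{n-1}$ with values in $[0,1]$. We put

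$$Q_k(x,dy)=G_{k-1}(x)M_k(x,dy),\qquad Q_{p,k}=Q_{p+1}\cdots Q_k,\qquad \gamma_k=\eta_0Q_{0,k},$$

with $Q_{k,k}=Id$. Thus $\gamma_n(1)=\mathbb E\prod_{k<n}G_k(X_k)$, where $(X_k)$ is the Markov chain defined by $\eta_0$ and $(M_k)$. Our only standing assumption is $\gamma_n(1)>0$.

We call a model *positive* if $E$ is finite and all the entries of $\eta_0$, $G_k$ and $M_k$ are positive. We call it *homogeneous* if $G_k$ and $M_k$ do not depend on $k$. Positive homogeneous models satisfy the mixing condition (1.7) of [5] with $m=1$.

**Definition 1.1.** For a finite nonnegative measure $\nu\ne0$, let

$$S^N(\nu)=\frac{\nu(1)}N\sum_{i=1}^N\delta_{\xi^i},$$

where the $\xi^i$ are independent with law $\nu/\nu(1)$, and let $S^N(0)=0$. Using fresh draws at each step, we set

$$\gamma_0^N=S^N(\eta_0),\qquad \gamma_k^N=S^N(\gamma_{k-1}^NQ_k),\qquad Z_n^N=\frac{\gamma_n^N(1)}{\gamma_n(1)},\qquad V_N=\operatorname{Var}(Z_n^N).$$

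This is the particle model of [5] with acceptance parameter $\alpha=0$. The estimate $\gamma_n^N(1)$ is the product of the empirical means of the potentials, and $\mathbb E(Z_n^N)=1$.

**Definition 1.2.** Let $D_{p,k}(f)=Q_{p,k}(1)\,Q_{p,k}(f)$. The *coalescent mass* of a set $I=\{i_1<\dots<i_s\}\subset\{0,\dots,n-1\}$ is

$$\bar\Gamma^I=\frac{\gamma_{i_1}(1)}{\gamma_n(1)^2}\;\gamma_{i_1}D_{i_1,i_2}\cdots D_{i_{s-1},i_s}D_{i_s,n}(1),\qquad \bar\Gamma^\emptyset=1. \tag{1.1}$$

We write $\mathcal J_n$ for the collection of nonempty subsets of $\{0,\dots,n-1\}$. The *increments* of the model are the numbers

$$g(J)=\bar\Gamma^J-\bar\Gamma^{J\setminus\{\max J\}},\qquad J\in\mathcal J_n .$$

The increments determine the masses, since $\bar\Gamma^I=1+\sum_{J\preceq I}g(J)$. In this notation the variance formula of [5], Proposition 3.4, reads

$$V_N=\sum_{s=1}^n c_s\,\frac1{N^s}\Big(1-\frac1N\Big)^{n-s},\qquad c_s=\sum_{|I|=s}(\bar\Gamma^I-1). \tag{1.2}$$

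A coalescence at time $n$ is also allowed in [5], but it does not change the mass. The constants used there are therefore $v_n(s)=c_s+c_{s-1}$, with $c_0=c_{n+1}=0$. The asymptotic variance is $\sigma_n^2=\lim_N NV_N=c_1$.

Our first theorem describes the possible masses.

**Theorem 1.3.** *In every model of horizon $n$, we have $g(J)\ge0$ for all $J\in\mathcal J_n$. Conversely, every element of $(0,\infty)^{\mathcal J_n}$ is the family of increments of a positive homogeneous model of horizon $n$.*

The closure of the set of attainable increments is thus the whole orthant $[0,\infty)^{\mathcal J_n}$. For the variance this has the following consequences.

**Corollary 1.4.** *The coefficients $c_1,\dots,c_n$ are nonnegative in every model, and every vector of positive coefficients is attained by a positive homogeneous model. Moreover:*

(a) *In every model of horizon $n$, $V_N$ is nonincreasing for $N\ge n$. For each $n\ge2$ there is a positive homogeneous model with $V_1<V_2<\dots<V_n$.*

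(b) *In every model of horizon $n$, and for $2\le N<N'$,*

$$\Big(\frac N{N'}\Big)^nV_N\;\le\; V_{N'}\;\le\;\frac N{N'}\Big(\frac{1-1/N'}{1-1/N}\Big)^{n-1}V_N. \tag{1.3}$$

*Both constants are optimal.*

(c) *Let $u_1,\dots,u_L$ be any positive numbers. For every sufficiently large $n$, there is a positive homogeneous model of horizon $n$ with $V_N=u_N$ for $1\le N\le L$.*

For instance, there is a mixing model whose relative variance, for $N\le1000$, equals $10^{-6}$ when $N$ is prime and $10^6$ otherwise. By (a), such a model must have a long horizon.

**Definition 1.5.** For $r>0$, $r\neq1$, let $N_\star(r,n)$ be the least integer $N_0\ge1$ such that, in every model of horizon $n$, the quantity $|\mathbb E[(Z_n^N)^r]-1|$ is nonincreasing for $N\ge N_0$. We set $N_\star(r,n)=\infty$ if there is no such integer.

By Jensen's inequality, the moment is at least $1$ when $r>1$ and at most $1$ when $r<1$. Corollary 1.4(a) says that $N_\star(2,n)=n$.

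**Theorem 1.6.**

(a) *For every integer $q\ge2$ and every $n\ge1$,*

$$n\le N_\star(q,n)\le n\binom q2 .$$

(b) *Let $r>1$ be a noninteger, let $d=\lceil r\rceil$, and suppose that $n\ge\binom d2/(d-r)$. For every $L\ge d$, there is a positive model of horizon $n$, with $d+1$ states, in which $\mathbb E[(Z_n^N)^r]$ is strictly increasing for $d-1\le N\le L$. In particular $N_\star(r,n)=\infty$.*

(c) *If $0<r<1$ and $n\ge2$, then $N_\star(r,n)=\infty$.*

*Consequently, $N_\star(r,n)$ is finite for all $n$ if and only if $r$ is an integer.*

The reason for the dichotomy is as follows. In the models of Section 5, a step at which $j$ distinct rare particles must be present contributes a factor $(N)_j/N^r$ to the moment of order $r$. One can require up to $\lceil r\rceil$ such particles. When $r$ is not an integer this allows $j>r$, and the factor then grows like a positive power of $N$.

### 1.2. Uses and limits of the results

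The population size is often chosen by estimating the variance with a small $N$ and extrapolating at rate $1/N$. Since $(1-1/N)^{-(n-1)}\le e$ for $N\geq n$, the upper bound in (1.3) gives

$$V_{N'}\le e\,\frac N{N'}\,V_N\quad\text{and}\quad V_N\ge\frac{\sigma_n^2}{eN}\qquad(N'\ge N\ge n). \tag{1.4}$$

Extrapolation from the true variance at a size $N\ge n$ is therefore never too optimistic by more than a factor $e$. From a fixed size $N\geq2$, it can be too optimistic by a factor exponential in $n$.

The second inequality in (1.4) is a nonasymptotic counterpart of the sharpness remark in the introduction of [5]. Whenever $\sigma_n^2$ is at least of order $n$, the variance is at least of order $n/N$ for all $N\ge n$.

Pseudo-marginal algorithms are compared in [1] through the convex order of their estimates. By Theorem 1.6, there is no model-independent population size beyond which particle estimates of horizon $n\ge2$ decrease in that order, although each integer moment has such a size.

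Three limits should be kept in mind. Our examples depend on the finite range of $N$ under consideration, and their mixing constants are not uniform. We do not determine $N_\star(q,n)$ exactly for $q\ge3$. Finally, the statements that hold in every model are proved only for $\alpha=0$.

The failures of monotonicity do extend to every acceptance parameter $\alpha\in[0,1]$. Indeed, multiply the potentials of a finite model by a constant tending to $0$. This leaves $Z_n^N$ unchanged as a function of the particles, and the law of the particles converges to the one obtained for $\alpha=0$.

## 2. Tensor powers of the particle measures

This section recalls the expansion of the integer moments. It is due to Del Moral, Patras and Rubenthaler [8], and we include the short proof of the form we need.

Fix an integer $q\ge2$ and let $\Pi_q$ be the set of partitions of $\{1,\dots,q\}$. For $\pi\in\Pi_q$, we write $|\pi|$ for the number of blocks and $\pi(i)$ for the least element of the block containing $i$.

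**Definition 2.1.** Let $C_\pi(F)(x^1,\dots,x^q)=F(x^{\pi(1)},\dots,x^{\pi(q)})$. For $\boldsymbol\pi=(\pi_0,\dots,\pi_{n-1})\in\Pi_q^n$, we set

$$\bar\Gamma^{\boldsymbol\pi}=\frac{\eta_0^{\otimes q}C_{\pi_0}Q_1^{\otimes q}C_{\pi_1}\cdots C_{\pi_{n-1}}Q_n^{\otimes q}(1)}{\gamma_n(1)^q},\qquad w_{\boldsymbol\pi}(x)=\prod_{k=0}^{n-1}\frac{(x)_{|\pi_k|}}{x^q}.$$

We call $\boldsymbol\pi$ *trivial* if $|\pi_k|=q$ for all $k$.

**Lemma 2.2.** *For every $N\ge1$,*

$$\mathbb E[(Z_n^N)^q]-1=\sum_{\boldsymbol\pi\ \mathrm{nontrivial}}w_{\boldsymbol\pi}(N)\,(\bar\Gamma^{\boldsymbol\pi}-1). \tag{2.1}$$

**Proof.** Exactly $(N)_{|\pi|}$ elements of $\{1,\dots,N\}^q$ have $\pi$ as their pattern of equal coordinates. Hence, for bounded measurable $F$,

$$\mathbb E\big[S^N(\nu)^{\otimes q}(F)\big]=\sum_{\pi\in\Pi_q}\frac{(N)_{|\pi|}}{N^q}\,\nu^{\otimes q}C_\pi(F).$$

We start from $\gamma_n^N(1)^q=(\gamma_{n-1}^N)^{\otimes q}Q_n^{\otimes q}(1)$ and apply this identity conditionally at times $n-1,\dots,0$. The result is $\mathbb E[(Z_n^N)^q]=\sum_{\boldsymbol\pi}w_{\boldsymbol\pi}(N)\bar\Gamma^{\boldsymbol\pi}$. The weights sum to $1$ and the trivial sequence has mass $1$, which gives (2.1). $\square$

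When $q=2$, a sequence $\boldsymbol\pi$ is determined by the set $I$ of times at which it has a single block. The corresponding operator $C$ satisfies $CQ_{p,k}^{\otimes2}(f\otimes1)=D_{p,k}(f)\otimes1$. Therefore $\bar\Gamma^{\boldsymbol\pi}=\bar\Gamma^I$, and (2.1) reduces to (1.2).

## 3. Lower bounds on the coalescent masses

The two lemmas of this section hold in every model. The first one is the direct part of Theorem 1.3.

**Lemma 3.1.** *We have $g(J)\ge0$ for all $J\in\mathcal J_n$.*

**Proof.** Let $k=\max J$ and $h=Q_{k,n}(1)$. If $J=\{k\}$, the claim is the Cauchy–Schwarz inequality $\gamma_k(h)^2\le\gamma_k(1)\gamma_k(h^2)$. Otherwise, let $i$ be the element of $J$ preceding $k$. The same inequality gives

$$D_{i,n}(1)=Q_{i,k}(h)^2\le Q_{i,k}(1)\,Q_{i,k}(h^2)=D_{i,k}D_{k,n}(1).$$

The other operators in (1.1) preserve order, so the claim follows. $\square$

For the higher moments we use a different argument.

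**Lemma 3.2.** *We have $\bar\Gamma^{\boldsymbol\pi}\ge1$ for all $q\ge2$ and all $\boldsymbol\pi\in\Pi_q^n$.*

The numerator of $\bar\Gamma^{\boldsymbol\pi}$ is the partition function of a forest carrying $q$ potential factors at each level. The lemma says that $q$ disjoint paths give the least value. It is a layered version of Sidorenko's inequality for trees [16], and we prove it by the entropy method known in that setting (see [12]). We first draw the consequence we need, which is the upper bound in Theorem 1.6(a).

**Proposition 3.3.** *In every model of horizon $n$, $\mathbb E[(Z_n^N)^q]$ is nonincreasing for $N\ge n\binom q2$.*

**Proof.** By (2.1) and Lemma 3.2, it suffices to show that $w_{\boldsymbol\pi}$ decreases on $[n\binom q2,\infty)$ for every nontrivial $\boldsymbol\pi$. For real $x>q-1$, let $\lambda_j(x)$ be the logarithmic derivative of $(x)_j/x^q$. Then

$$\lambda_q(x)=\sum_{i=1}^{q-1}\frac i{x(x-i)}\le\frac{\binom q2}{x(x-q+1)},\qquad \lambda_j(x)\le\lambda_q(x)-\frac1{x-q+1}\quad(j<q).$$

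At least one $\pi_k$ has fewer than $q$ blocks, so

$$\frac{w_{\boldsymbol\pi}'(x)}{w_{\boldsymbol\pi}(x)}\le\frac1{x-q+1}\left(\frac nx\binom q2-1\right).$$

Since $n\binom q2\ge q-1$, this bound applies and is negative for all $x>n\binom q2$. $\square$

**Proof of Lemma 3.2.** Put $h_k=Q_{k,n}(1)$, so that $h_n=1$ and $h_{k-1}=G_{k-1}M_k(h_k)$. Let $X^*_0,\dots,X^*_{n-1}$ be the Markov chain with initial law and transitions

$$\eta_0^*(dy)=\frac{\eta_0(dy)h_0(y)}{\gamma_n(1)},\qquad M_k^*(x,dy)=\frac{M_k(x,dy)h_k(y)}{M_k(h_k)(x)}.$$

Almost surely $h_k(X_k^*)>0$ for every $k$, so the denominators do not vanish along this chain. Set

$$\ell_0=\log\frac{h_0(X_0^*)}{\gamma_n(1)},\qquad \ell_k=\log\frac{h_k(X_k^*)}{M_k(h_k)(X_{k-1}^*)}\quad(k\geq1),\qquad \kappa_k=\mathbb E(\ell_k).$$

Each $\kappa_k$ is an averaged relative entropy. Thus $\ell_k$ has an integrable negative part and $\kappa_k\in[0,\infty]$. By telescoping,

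$$\sum_{k<n}\ell_k=\sum_{k<n}\log G_k(X_k^*)-\log\gamma_n(1). \tag{3.1}$$

As $G_k\le1$, it follows that all the variables $\ell_k$ and $\log G_k(X_k^*)$ are integrable.

We now define a chain $\zeta_k=(\zeta_k^1,\dots,\zeta_k^q)$, $0\le k<n$, with law $\mathbf P$. For each block of $\pi_k$, with least element $i$, we draw one point from $M_k(\zeta^i_{k-1},\cdot)$, or from $\eta_0$ if $k=0$. This point is assigned to all the coordinates in the block, and different blocks use conditionally independent draws. By Definition 2.1,

$$\gamma_n(1)^q\,\bar\Gamma^{\boldsymbol\pi}=\mathbf E(W),\qquad W=\prod_{k<n}\prod_{i=1}^qG_k(\zeta_k^i).$$

Let $\mathbf P^*$ be the law obtained in the same way from $\eta_0^*$ and the $M_k^*$. By induction on $k$, under $\mathbf P^*$ each $\zeta_k^i$ has the law of $X_k^*$. Likewise, each pair formed by a parent and the point drawn from it has the law of $(X_{k-1}^*,X_k^*)$. There are $|\pi_k|$ draws at time $k$, so $\Lambda=\log(d\mathbf P^*/d\mathbf P)$ satisfies $\mathbf E^*(\Lambda)=\sum_k|\pi_k|\kappa_k$. Jensen's inequality gives

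$$\log\mathbf E(W)\ge\log\mathbf E^*(We^{-\Lambda})\ge q\sum_{k<n}\mathbb E\log G_k(X_k^*)-\sum_{k<n}|\pi_k|\kappa_k .$$

Together with (3.1), this yields $\log\bar\Gamma^{\boldsymbol\pi}\ge\sum_k(q-|\pi_k|)\kappa_k\ge0$. $\square$

## 4. Models with prescribed masses

In this section we prove the converse part of Theorem 1.3. We begin by deducing the corollary from the theorem.

**Proof of Corollary 1.4.** We have $c_s=\sum_{|I|=s}\sum_{J\preceq I}g(J)\ge0$. The set $J_s=\{n-s,\dots,n-1\}$ is an initial segment only of itself. Give a common value $\delta>0$ to all the increments other than $g(J_1),\dots,g(J_n)$. Then $c_s=g(J_s)+K_s\delta$, where $K_s$ depends only on $s$ and $n$. For small $\delta$, any given positive vector $(c_s)$ is thus obtained from positive increments.

(a) The function $t^s(1-t)^{n-s}$ increases on $[0,s/n]$, which proves the first claim. For $n\geq2$, the function $t(1-t)^{n-1}$ is strictly decreasing on $[1/n,1]$. The second claim follows by taking $(c_s)$ close to $(1,0,\dots,0)$.

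(b) Let $t=1/N$ and $t'=1/N'$. The ratio $(t'/t)^s\big((1-t')/(1-t)\big)^{n-s}$ decreases with $s$, and its values at $s=n$ and $s=1$ are the two constants in (1.3). They are approached by taking $(c_s)$ close to a coordinate vector.

(c) Let $P_1,\dots,P_L$ be the Lagrange polynomials of the nodes $1,1/2,\dots,1/L$, and let $P=\sum_{N\le L}Nu_NP_N^2$. Then $P(1/N)=Nu_N$, and $P>0$ everywhere because $\sum_NP_N=1$.

We use Pólya's theorem ([11], Section 2.24): if a homogeneous polynomial $F(x,y)$ is positive on $[0,\infty)^2\setminus\{0\}$, then all the coefficients of $(x+y)^mF(x,y)$ are positive for large $m$. Apply it to the homogenization $(x+y)^{\deg P}P(x/(x+y))$, and set $(x,y)=(t,1-t)$. For every large $n$ we obtain

$$tP(t)=\sum_{s=1}^nc_st^s(1-t)^{n-s}$$

with all $c_s>0$. A model with these coefficients has $V_N=P(1/N)/N=u_N$. $\square$

Two remarks on finite state spaces will be used here and in Section 5.

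First, a model may be specified by a nonnegative vector $\gamma_0$ and nonnegative matrices $Q_1,\dots,Q_n$ with $\gamma_0Q_{0,n}(1)>0$. After multiplication by positive constants, $\gamma_0$ is a probability vector and each $Q_k$ has the form $G_{k-1}M_k$. These constants cancel in $Z_n^N$ and in $\bar\Gamma^I$, so we may compute with the unnormalized data.

Second, the masses $\bar\Gamma^I$ and the moments $\mathbb E[(Z_n^N)^r]$, $r>0$, are continuous functions of the entries. For the masses this is clear from (1.1). For the moments, note that $\mathbb Ef(\theta,S^N(\nu))$ is continuous in $(\theta,\nu)$, including at $\nu=0$, whenever $f$ is continuous. Backward induction on time then gives the claim.

**Proof of Theorem 1.3.** In view of Lemma 3.1, only the converse remains.

*Step 1: models carried by a forest.* Take a finite rooted forest with levels $0,\dots,n$, all of whose roots are at level $0$. Give each vertex $v$ a weight $\mu(v)>0$. Let $E$ be the set of vertices and let $\gamma_0$ be the restriction of $\mu$ to level $0$. At every time we use the same matrix $Q$, with $Q(u,v)=\mu(v)/\mu(u)$ if $v$ is a child of $u$, and $Q(u,v)=0$ otherwise.

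Then $\gamma_k$ is the restriction of $\mu$ to level $k$. If $v$ is at level $p\le k$, we have $Q_{p,k}(1)(v)=T_k(v)/\mu(v)$, where $T_k(v)$ is the total weight of the descendants of $v$ at level $k$. With $i_{s+1}=n$, formula (1.1) becomes

$$\bar\Gamma^I=\frac{\gamma_{i_1}(1)}{\gamma_n(1)^2}\sum_{(v_0,\dots,v_n)}\mu(v_n)\prod_{l=1}^s\frac{T_{i_{l+1}}(v_{i_l})}{\mu(v_{i_l})}. \tag{4.1}$$

The sum runs over the paths from a root to level $n$.

*Step 2: one tree for each set.* Let $b\in(0,\infty)^{\mathcal J_n}$ and $\varepsilon\in(0,1)$. Our forest contains one path from level $0$ to level $n$ with all weights equal to $1$. It also contains one tree for each $J\in\mathcal J_n$. This tree has a trunk $\tau_0,\dots,\tau_n$ with weights

$$\mu(\tau_k)=\varepsilon^2\quad(k\in J),\qquad\mu(\tau_k)=\varepsilon\quad(k\notin J,\ k<n),\qquad\mu(\tau_n)=\big(b_J\,\varepsilon^{|J|+1}\big)^{1/2}.$$

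For each pair $j'<j$ of consecutive elements of $J$, we attach a branch to $\tau_{j'}$. It is a path occupying the levels $j'+1,\dots,j$, with all weights equal to $\varepsilon$. Each level of the tree contains at most one branch vertex, and there is none above level $\max J$.

We have $\gamma_k(1)=1+O(\varepsilon)$ for all $k\le n$. Here and below, the error terms are uniform for $b$ in compact sets. The path of weight $1$ contributes $1$ to the sum in (4.1). In the tree of $J$, only the trunk reaches level $n$. Its contribution is

$$b_J\,\varepsilon^{|J|}\prod_{l=1}^sR_l,\qquad R_1=\frac{\varepsilon}{\mu(\tau_{i_1})},\qquad R_l=\frac{T_{i_l}(\tau_{i_{l-1}})}{\mu(\tau_{i_l})}\quad(l\ge2). \tag{4.2}$$

The factors take the following values.

- If $i_l\notin J$, then $R_l\in\{1,2\}$. If moreover $i_l>\max J$, then $R_l=1$.
- If $i_1\in J$, then $R_1=1/\varepsilon$.
- Let $l\ge2$ and $i_l\in J$. If $i_l$ has a predecessor $j'$ in $J$ and $i_{l-1}\le j'$, then $R_l=1+1/\varepsilon$. Otherwise $R_l=1$.

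Thus (4.2) is $O(\varepsilon)$ unless every element of $J$ belongs to $I$ and supplies a factor of order $1/\varepsilon$. This requires that $\min J=i_1$, and that no element of $I$ lie strictly between two consecutive elements of $J$. In other words, it requires $J\preceq I$. When $J\preceq I$, the value of (4.2) is $b_J(1+\varepsilon)^{|J|-1}$. We conclude that

$$\bar\Gamma^I=1+\sum_{J\preceq I}b_J+O(\varepsilon),$$

and hence $g(J)=b_J+O(\varepsilon)$ for every $J\in\mathcal J_n$.

*Step 3: positivity and exact values.* Let $g^*\in(0,\infty)^{\mathcal J_n}$ be the target. Let $B\subset(0,\infty)^{\mathcal J_n}$ be a closed ball with center $g^*$ and radius $\rho>0$. Fix $\varepsilon$ so small that, for all $b\in B$, the increments are within $\rho/2$ of $b$.

Now add $\varepsilon'>0$ to every entry of $\gamma_0$ and of $Q$. This gives a positive homogeneous model, whose family of increments we denote by $\Phi(b)$. The map $\Phi$ is continuous. By uniform continuity in $(b,\varepsilon')$, we have $\|\Phi(b)-b\|\le\rho$ on $B$ when $\varepsilon'$ is small enough. The map $b\mapsto g^*+b-\Phi(b)$ then sends $B$ into itself. By Brouwer's theorem it has a fixed point, and at this point $\Phi(b)=g^*$. $\square$

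## 5. Moments of real order

No coalescent expansion is available for noninteger $r$. We construct instead a family of models in which a single scenario dominates the moment. The same family gives the lower bound for the integer orders.

Throughout this section $r>1$ is real, except in the proof of part (c). We put

$$d=\lceil r\rceil,\qquad j_k=\min(n-k,d)\quad(0\le k<n),\qquad a(x)=\prod_{k=0}^{n-1}\frac{(x)_{j_k}}{x^r}.$$

Let $E=\{0,1,\dots,d\}$ and $\varepsilon_0,\dots,\varepsilon_{n-1}>0$. The initial measure is $\gamma_0=\delta_0+\varepsilon_0\sum_{i=1}^{j_0}\delta_i$. For $1\le k<n$, the only nonzero entries of $Q_k$ are

$$Q_k(i,i)=\varepsilon_k\quad(1\le i\le j_k),\qquad Q_k(j_{k-1},0)=1.$$

The only nonzero entry of $Q_n$ is $Q_n(1,1)=1$. The normalizing constant is $\varepsilon_0\cdots\varepsilon_{n-1}>0$.

**Proposition 5.1.** *In this model, for every $N\ge1$,*

$$\lim_{\varepsilon_0\to0}\ \cdots\lim_{\varepsilon_{n-1}\to0}\ \frac{\mathbb E[\gamma_n^N(1)^r]}{\varepsilon_0^{j_0}\cdots\varepsilon_{n-1}^{j_{n-1}}}=a(N). \tag{5.1}$$

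We first show how the proposition completes the proof of Theorem 1.6.

**Proof of Theorem 1.6.** Neither $\gamma_n(1)$ nor the denominator in (5.1) depends on $N$. Consider finitely many strict inequalities of the form $a(N)<a(N+1)$. Choosing $\varepsilon_0$ small, then $\varepsilon_1$, and so on, we obtain a model in which the moments $\mathbb E[(Z_n^N)^r]$ satisfy the same inequalities. By continuity, they persist when a small positive number is added to all the entries. For (a) and (b), it is therefore enough to study the function $a$.

If $n\ge d$, then

$$a(x)=x^{n(1-r)}\prod_{i=1}^{d-1}(x-i)^{n-i}.$$

Hence $a(d-1)=0$, and for $x>d-1$,

$$\frac{x\,a'(x)}{a(x)}=n(d-r)-\binom d2+\sum_{i=1}^{d-1}i\,\frac{n-i}{x-i}. \tag{5.2}$$

(a) The upper bound is Proposition 3.3. For the lower bound, take $r=d=q$. If $n\ge q$, the right side of (5.2) is positive for $q-1<x<n$, so $a(n-1)<a(n)$. If $2\le n<q$, then $j_0=n$ and $a(n-1)=0<a(n)$. In both cases $N_\star(q,n)\ge n$. For $n=1$ there is nothing to prove.

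(b) Since $0<d-r<1$, the hypothesis gives $n>\binom d2\ge d-1$. Thus (5.2) applies, and its right side is positive for all $x>d-1$. So $a$ is strictly increasing on $[d-1,\infty)$.

(c) Let $0<r<1$, and take $E=\{1,2\}$ with $\eta_0$ uniform and $M_k=Id$. Let $G_0=(\varepsilon,1)$, $G_1=(1,0)$, and $G_k=1$ for $k\ge2$. With probability $2^{-N}$ all the initial particles are in state $1$, and then $Z_n^N=2$. Otherwise $Z_n^N=0$ with conditional probability $1-O(\varepsilon)$. As $\mathbb E(Z_n^N)=1$, the variables $(Z_n^N)^r$ are uniformly integrable. Hence $\mathbb E[(Z_n^N)^r]\to2^{r-N}$ as $\varepsilon\to0$. On any given finite range of $N$, the quantity $1-\mathbb E[(Z_n^N)^r]$ is therefore strictly increasing when $\varepsilon$ is small. $\square$

The last model also shows that the threshold in (a) must depend on $q$. For $\varepsilon=1/2$, the largest possible value of $\gamma_n^N(1)$ is $1-1/(2N)$, which increases strictly with $N$. Hence $N_\star(q,n)\to\infty$ as $q\to\infty$, for each $n\ge2$.

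**Proof of Proposition 5.1.** We identify a measure on $E$ with the vector $y=(y_0,\dots,y_d)$ of its atoms. For $1\le j\le d$, set

$$f_j(y)=y_1\cdots y_{j-1}\,y_j^{\,r-j+1}.$$

The exponent $r-j+1$ is positive, so $f_j(y)$ vanishes unless $y_1,\dots,y_j$ are all positive. Also $f_j(y)\le(y_0+\dots+y_d)^r$.

We first consider one sampling step. Let $z>0$ and $\nu_\varepsilon=z\delta_0+\varepsilon\sum_{i=1}^jy_i\delta_i$. We claim that

$$\lim_{\varepsilon\to0}\varepsilon^{-j}\,\mathbb Ef_j(S^N(\nu_\varepsilon))=\frac{(N)_j}{N^r}\,y_1\cdots y_j\,z^{r-j}. \tag{5.3}$$

Only samples containing each of the states $1,\dots,j$ contribute. Those with more than $j$ draws outside state $0$ have total probability $O(\varepsilon^{j+1})$. The others contain each of these states exactly once. Their total probability is

$$(N)_j\prod_{i=1}^{j}\frac{\varepsilon y_i}{z}\,(1+O(\varepsilon)),$$

and on them $f_j$ equals $(\nu_\varepsilon(1)/N)^r$. This proves (5.3).

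Now let $1\le k<n$, and write $j=j_k$ and $j'=j_{k-1}$, so that $j'\in\{j,j+1\}$. We have $yQ_k=y_{j'}\delta_0+\varepsilon_k\sum_{i=1}^{j}y_i\delta_i$. For every $y\geq0$,

$$\lim_{\varepsilon_k\to0}\varepsilon_k^{-j}\,\mathbb Ef_j(S^N(yQ_k))=\frac{(N)_j}{N^r}\,f_{j'}(y). \tag{5.4}$$

To see this, we distinguish three cases.

- If $y_{j'}>0$, then (5.4) is (5.3), because $y_1\cdots y_j\,y_{j'}^{r-j}=f_{j'}(y)$ for both values of $j'$.
- If $y_{j'}=0$ and $j'=j$, state $j$ cannot be drawn, and both sides vanish.
- If $y_{j'}=0$ and $j'=j+1$, the expectation is $O(\varepsilon_k^r)$. Since $j\le d-1<r$, both sides vanish again.

The law of $\gamma_{k-1}^N$ has finite support and does not depend on $\varepsilon_k,\dots,\varepsilon_{n-1}$. We may therefore integrate (5.4), and we get

$$\lim_{\varepsilon_k\to0}\varepsilon_k^{-j_k}\,\mathbb Ef_{j_k}(\gamma_k^N)=\frac{(N)_{j_k}}{N^r}\,\mathbb Ef_{j_{k-1}}(\gamma_{k-1}^N).$$

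Finally, $j_{n-1}=1$ and $\gamma_n^N(1)^r=f_1(\gamma_{n-1}^N)$. We apply the last display for $k=n-1,\dots,1$, and then (5.3) at time $0$ with $z=y_1=\dots=y_{j_0}=1$. This gives (5.1). $\square$

## 6. Consequences for rare event simulation

In multilevel splitting, $X_k$ records the entrance point of a trajectory into the $k$th of $n$ nested sets, numbered from $0$. It takes an absorbing value $\partial$ if the trajectory fails to get there. The potentials are $G_k=1_{E\setminus\{\partial\}}$, and $p=\gamma_n(1)$ is the probability of reaching the last set.

A family of such estimates, with $p\to0$, is *logarithmically efficient* if

$$\frac{\log\mathbb E[\gamma_n^N(1)^2]}{2\log p}\to1,\qquad\text{or equivalently}\qquad\log(1+V_N)=o\big(\log(1/p)\big).$$

In [5] this property is obtained for $N\to\infty$ at any rate, provided the levels are well chosen and the entrance points mix. The next statement needs neither assumption.

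**Corollary 6.1.** *Consider a family of splitting models with $p\to0$, $n=O(\log(1/p))$ and $N\to\infty$. If the estimates with $N$ particles are logarithmically efficient, so are those with any $N'\ge N$ particles. If in addition $\log N=o(\log(1/p))$, then $\log(1+\sigma_n^2)=o(\log(1/p))$.*

**Proof.** By (1.3), we have $N'V_{N'}\le e^{(n-1)/(N-1)}NV_N$, and the exponent is $o(\log(1/p))$. This proves the first claim. The second follows by letting $N'\to\infty$ in each model. $\square$

For these algorithms, subexponential growth of the asymptotic variance is thus necessary for logarithmic efficiency with any diverging subexponential population. The corresponding property of adaptive splitting is studied in [6].

Indicator potentials form a small class of models, so one might hope for a much lower monotonicity threshold within it. A familiar defect of importance functions (see [9]) already rules this out: the intermediate levels may favor a route that does not lead to the target.

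Take $E=\{A,B,\partial\}$ and $\eta_0=\varepsilon\delta_A+(1-\varepsilon)\delta_B$. On route $A$, a trajectory passes each further level with probability $\varepsilon$, staying on that route, and fails otherwise. On route $B$, it passes every level except the last one, where it always fails. Then $p=\varepsilon^n$.

**Proposition 6.2.** *In this model, for $n\ge2$,*

$$\lim_{\varepsilon\to0}pV_2=\frac n{2^n},\qquad\lim_{\varepsilon\to0}pV_N=\frac{(N-1)^n-1}{N^n(N-2)}\quad(N\ge3). \tag{6.1}$$

*If $n\ge6$ and $\varepsilon$ is small enough, then $V_3<V_4<\dots<V_{n-2}$.*

**Proof.** Only route $A$ reaches the last set, and $Q_{i,k}(1)(A)=\varepsilon^{k-i-1}$ for $i<k$. By (1.1),

$$p\,\bar\Gamma^I=\gamma_{i_1}(1)\,\varepsilon^{n-i_1-s},\qquad 1-\varepsilon\le\gamma_{i_1}(1)\le1.$$

This tends to $1$ if $I=\{n-s,\dots,n-1\}$, and to $0$ otherwise. So $pc_s\to1$ for each $s$, and (6.1) follows by summing the geometric series in (1.2).

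For real $x\ge3$, write the second limit as

$$\frac{(x-1)^n}{x^n(x-2)}\,\big(1-(x-1)^{-n}\big).$$

The last factor is strictly increasing. The first one is nondecreasing wherever $x(x-1)-n(x-2)\le0$. This convex quadratic equals $6-n$ at both $x=3$ and $x=n-2$. For $n\ge6$ it is therefore nonpositive on $[3,n-2]$, which proves the last claim. $\square$

The monotonicity threshold for the variance of splitting with $n\geq6$ levels thus lies between $n-2$ and $n$. In this example all the relative variances are of order $1/p$ for fixed $n$ and $N$, but their constants are very different. By (6.1), $\lim_{\varepsilon\to0}V_n/V_2$ is equivalent to $2^n/(en^2)$ for large $n$, so $n$ particles give an exponentially larger variance than two.
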